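\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\avg}{avg}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Sharp Contiguity Exponents for Stochastic Block Models\\ with Three and Four Communities at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
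\begin{document}
\maketitle

\begin{abstract}
By work of Mossel, Sly and Sohn, the sparse block model with $q=3$ or $q=4$ communities and large average degree is contiguous to the Erd\H{o}s--R\'enyi graph everywhere below the Kesten--Stigum bound. We determine how far this statement can be made quantitative.

For $q\in\{2,3,4\}$ and every $\al>3-q/2$, we prove that the moment of order $\al$ of the likelihood ratio grows exponentially already strictly below the Kesten--Stigum bound. For $q=3$ and large degree we prove the matching result: the moment of order $3/2$ is bounded everywhere below the bound. Hence, at large degree, an event of Erd\H{o}s--R\'enyi probability $\delta$ has probability $O(\delta^{1/3})$ with three communities. No exponent larger than $1/3$ holds throughout this regime, and with four communities no positive exponent does.

The degree condition cannot be dropped. The exponent $1/3$ fails for three disassortative communities when the Kesten--Stigum degree lies strictly between $4$ and $7+4\sqrt3$. The proofs combine a cavity method for a tilted random graph with a new inequality for the three-state Gaussian channel.
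\end{abstract}

\section{Introduction}
This paper asks how much more likely a rare event can become when undetectable communities are planted in a random graph. We work with the following model.

\begin{defn}(\textit{The stochastic block model})
Fix $q\geq2$, $d>0$ and $\la\in(-\frac1{q-1},1)$ with $\la\neq0$. Give the vertices $1,\dots,n$ independent uniform labels $\sig_v\in[q]$. Given the labels, join each pair $u,v$ independently, with probability $d(1+(q-1)\la)/n$ if $\sig_u=\sig_v$ and $d(1-\la)/n$ otherwise. Let $\P_n$ be the law of the graph, let $\Q_n$ be the law of the Erd\H{o}s--R\'enyi graph $\mathcal G(n,d/n)$, and let $L_n=d\P_n/d\Q_n$.
\end{defn}

The curve $d\la^2=1$ is the \textit{Kesten--Stigum} (KS) bound. Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that it is the threshold for efficient detection of the communities, and that for small $q$ it is also the information theoretic threshold. Detection above it is possible for every $q$ \cite{AS}. Impossibility below it was proved for $q=2$ in \cite{MNS}. Building on \cite{Sly}, Mossel, Sly and Sohn \cite{MSS} proved impossibility for $q\in\{3,4\}$ and large $d$. Two recent preprints remove the degree condition for $q=3$ \cite{O3}, and for $q=4$ with $\la>0$ \cite{O4}.

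A strong way to say that the communities are invisible is \textit{contiguity}: $\Q_n(A_n)\to0$ implies $\P_n(A_n)\to0$. For $q\in\{3,4\}$, large $d$ and $d\la^2<1$, contiguity is Corollary 1.7 of \cite{MSS} when $\la<0$, where it is derived using \cite{CKPZ,CEJKK}. It was later shown to hold below the detection threshold for both signs of $\la$ \cite{MSS2}.

Contiguity gives no rate for events whose probability is, say, exponentially small. A rate follows from a bound on a moment of $L_n$. For $q=2$ the second moment is bounded whenever $d\la^2<1$ \cite{MNS}, so that $\P_n(A)\leq C\Q_n(A)^{1/2}$. For $q\geq3$ the second moment method stops strictly before the KS bound \cite{BMNN,MSS2}, and the contiguity proofs therefore truncate. We find the moment that takes the place of the second one.

\subsection{Main results for contiguity}

\begin{defn}
The block model is \textit{contiguous with exponent} $\kappa\in(0,1)$ if there is $C=C(q,d,\la,\kappa)$ such that $\P_n(A)\leq C\,\Q_n(A)^\kappa$ for all large $n$ and all sets $A$ of graphs. The exponent $\kappa$ \textit{fails exponentially} if there are $c>0$ and nonempty sets $A_n$ with $\P_n(A_n)\geq e^{cn}\Q_n(A_n)^\kappa$ for all large $n$.
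\end{defn}

In statistical terms, contiguity with exponent $\kappa$ says that a test of level $\delta$ has power at most $C\delta^\kappa$, however $\delta$ depends on $n$. Put
\[
\al_q=3-\frac q2,\qquad \kappa_q=1-\frac1{\al_q}=\frac{4-q}{6-q},
\]
so that $\kappa_2=1/2$, $\kappa_3=1/3$ and $\kappa_4=0$.

\begin{thm}\label{thm:main}
There is a universal constant $\la_0>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $q\in\{2,3,4\}$, let $\la$ be arbitrary and let $\kappa_q<\kappa<1$. For all $d<\la^{-2}$ close enough to $\la^{-2}$, the exponent $\kappa$ fails exponentially.
\item Let $q=3$, $|\la|\leq\la_0$ and $d\la^2<1$. Then the block model is contiguous with exponent $1/3$.
\item Let $q=3$ and $-\frac12<\la<\sqrt3-2$. There is $\kappa<1/3$ that fails exponentially for all $d<\la^{-2}$ close enough to $\la^{-2}$.
\end{enumerate}
\end{thm}

Part (b) covers every model below the KS bound with $d\geq\la_0^{-2}$. Thus for $q=3$ and large degree the contiguity theorem of \cite{MSS} improves to a cube root law, and to no better power. For $q=4$ it improves to no fixed power at all.

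\subsection{Main results for the likelihood ratio}

Theorem \ref{thm:main} follows from three results on moments. The first is the lower bound.

\begin{thm}\label{thm:lower}
Let $q\in\{2,3,4\}$ and let $\Lambda\subset(-\frac1{q-1},1)$ be a compact interval. There is $c>0$ such that, whenever $\la\in\Lambda$, $\al_q<\al\leq3$ and $1-c(\al-\al_q)^2\leq d\la^2\leq1$,
\begin{equation}\label{eq:explode}
\liminf_{n\to\infty}\frac1n\log\E_{\Q_n}L_n^\al>0.
\end{equation}
\end{thm}

The second shows that at large degree this is sharp, including the quadratic dependence on $\al-\al_q$.

\begin{thm}\label{thm:upper}
There are universal constants $\la_0,c>0$ such that, if $q\in\{3,4\}$, $|\la|\leq\la_0$, $d\la^2<1$ and $1\leq\al\leq\al_q+c\sqrt{1-d\la^2}$, then $\limsup_n\E_{\Q_n}L_n^\al<\infty$.
\end{thm}

\begin{cor}
Let $\al_\star$ be the supremum of the orders $\al$ for which $\E_{\Q_n}L_n^\al$ is bounded in $n$. For $q\in\{3,4\}$ and $|\la|\leq\la_0$,
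\[
\al_\star=3-\frac q2+\Theta\big(\sqrt{1-d\la^2}\big)\qquad\text{as }d\uparrow\la^{-2}.
\]
\end{cor}

The critical case $q=4$ of \cite{MSS} is therefore the point $\al=1$ on a critical line $q+2\al=6$. At that point, the behavior for $\la<0$ depends on the degree: the KS bound is not tight on the Poisson tree below $d^\star\approx22.27$, as predicted in \cite{RSZ} and proved in \cite{MSS}. Our third result finds the same effect at the point $(q,\al)=(3,\frac32)$.

\begin{thm}\label{thm:small}
Let $q=3$, $\la<0$ and $4<\la^{-2}<7+4\sqrt3\approx13.93$. There is $\al\in(1,\frac32)$ such that \eqref{eq:explode} holds for all $d$ close enough to $\la^{-2}$.
\end{thm}

{\em Open Problems.}
\begin{itemize}
\item Our $\la_0$ is not explicit. Does Theorem \ref{thm:main}(b) hold for every $\la>\sqrt3-2$?
\item The sets $A_n$ in Theorem \ref{thm:main}(a) can be taken to be level sets of $L_n$. Can they be chosen so that membership is decidable in polynomial time?
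\end{itemize}

\section{Proof overview}
We first pass from moments to contiguity. We then state a reduction of the moments to a problem about one spin, and describe how that problem is solved.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (b) is H\"older's inequality and Theorem \ref{thm:upper} with $\al=3/2$. For the other parts let $C_n=\max_{A\neq\emptyset}\P_n(A)/\Q_n(A)^\kappa$. Taking $A=\{L_n>x\}$ gives $\Q_n(L_n>x)\leq(C_n/x)^{1/(1-\kappa)}$. Hence $\E_{\Q_n}L_n^\al=O(C_n^\al)$ for $\al<1/(1-\kappa)$. So \eqref{eq:explode} implies that every $\kappa>1-1/\al$ fails exponentially. Now (a) and (c) follow from Theorems \ref{thm:lower} and \ref{thm:small}, since $(2-\sqrt3)^{-2}=7+4\sqrt3$.
\end{proof}

\subsection{From the block model to a single spin}
Choose $\chi_1,\dots,\chi_q\in\R^{q-1}$ with $\chi_i\cdot\chi_j=q\mathbf 1\{i=j\}-1$, and let $\mathcal S$ be their convex hull. A uniform element $X$ of $\{\chi_1,\dots,\chi_q\}$ has mean zero and covariance $I$.

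A \textit{channel} is a pair $(\nu,\Gamma)$. Here $\Gamma$ is a positive semidefinite matrix, and $\nu$ is a finite measure with compact support on which $1+y\cdot x>0$ for all values $x$ of $X$. Let $g\sim\mathsf N(0,\Gamma)$, let $(y_j)$ be an independent Poisson process of intensity $\nu$, and put
\begin{equation}\label{eq:channel}
W(x)=\exp\Big(g\cdot x-\tfrac12x^{\mathsf T}\Gamma x-\int y\cdot x\,\nu(dy)\Big)\prod_j(1+y_j\cdot x),\qquad Z=\E_XW(X).
\end{equation}
Let $M$ and $V$ be the mean and covariance of $X$ under the posterior, which has density $W/Z$. For $\al\in(1,3]$ define
\[
c_\al=\al(\al-1),\qquad\tE[\,\cdot\,]=\frac{\E[Z^\al\,\cdot\,]}{\E Z^\al},\qquad\psi_\al(\nu,\Gamma)=\frac{\log\E Z^\al}{c_\al},\qquad h(z)=\frac{(1+z)^\al-1-\al z}{c_\al}.
\]
At $\al=1$ we use the limits of these expressions. We abbreviate $\psi_\al(\Gamma)=\psi_\al(0,\Gamma)$.

Let $\pi$ be a probability measure on $\mathcal S$ and let $m,m'$ be independent samples from $\pi$. Let $\nu_{d,\pi}$ be $d$ times the law of $\la m$, and put
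\[
H(\pi)=\E\,h(\la\,m\cdot m'),\qquad R_k=R_k(\pi)=\E\,m^{\otimes k}.
\]
Let $\Fix(d,s)$ be the set of $\pi$ such that, in the channel $(\nu_{d,\pi},sI)$, the law of $M$ under $\tE$ is $\pi$. For $\al=1$ and $s=0$ this is the recursion of the reconstruction problem on the Poisson tree.

\begin{thm}\label{thm:reduction}
Let $\al\in(1,3]$ and $D_n=c_\al^{-1}\log\E_{\Q_n}L_n^\al$.
\begin{enumerate}[label=(\alph*)]
\item Let $s>0$ and $J(\pi)=\frac d2H(\pi)-\frac s2\tr R_2(\pi)$. Suppose $\ell$ is continuous and $J(\pi)\geq\ell(t)$ for all $t\in[0,1]$ and $\pi\in\Fix(td,(1-t)s)$. Then
\[
\liminf_n D_n/n\geq\psi_\al(sI)+\int_0^1\ell(t)\,dt.
\]
\item Let $\al\leq2$ and $d<d'<\la^{-2}$. If $\psi_\al(\nu_{d',\pi},0)\leq\frac{d'}2H(\pi)$ for all $\pi\in\Fix(d',0)$, then $D_n=O(1)$.
\item The quantity $\liminf_nD_n/n$ is continuous in $(\al,d)\in(1,3)\times(0,\infty)$.
\end{enumerate}
\end{thm}

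This is proved in Section \ref{sec:reduction}. The graph tilted by $L_n^\al$ is not a block model, so the coupling with broadcast trees used in \cite{MSS} is unavailable. We use instead the cavity scheme of \cite{ASS}, developed for sparse inference problems in \cite{CKPZ}, and an interpolation in the manner of \cite{Gue}. The spins are decorrelated by weak Gaussian observations, as in \cite{Eld,EM}; for $\al\geq1$ the extra terms caused by the tilt have a favorable sign. Talagrand \cite{Tal} studied real moments, including those of order at least one, for Gaussian spin glasses. The last step of (b) adapts the truncation by overlaps of \cite{MSS2}.

\subsection{Analysis of the single spin}
Section \ref{sec:apriori} bounds the moments of a fixed point. In Section \ref{sec:lower} we show that
\begin{equation}\label{eq:cubic}
\psi_\al(sI)=(q-1)\Big(\frac{s^2}4+\frac{\al-\al_q}6s^3\Big)+O(s^4),
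\end{equation}
and deduce Theorem \ref{thm:lower} from the sign of the cubic term. This sign change has counterparts in physics, at two replicas for Ising spins \cite{She} and at four states for the Potts glass \cite{GKS}. At $\al=\al_q$ the quartic term decides. Its dependence on $\la$ gives Theorem \ref{thm:small}.

Theorem \ref{thm:upper} needs a global inequality. Moreover, a tilted fixed point need not be symmetric in the colors, so we must allow every covariance matrix. The following is proved in Section \ref{sec:upper}.

\begin{prop}\label{prop:gauss}
There is $c_0>0$ such that for $q\in\{3,4\}$ and every $\Gamma\succeq0$ with $\tr\Gamma\leq q-1$,
\[
\psi_{\al_q}(\Gamma)\leq\tfrac14|\Gamma|^2-c_0(\tr\Gamma)^4.
\]
\end{prop}

For $q=4$ this follows from a computer assisted inequality of \cite{MSS}. The case $q=3$ is new, and its proof needs no numerical integration.

\textbf{Notations:} We write $\theta=d\la^2$, $\avg$ for a uniform average over indices, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Thus $\E(m\cdot m')^k=|R_k|^2$. In Sections \ref{sec:apriori}--\ref{sec:upper}, $\la$ lies in a compact interval $\Lambda\subset(-\frac1{q-1},1)$, which we may take to contain $0$, and $\nu$ is supported on $\la\mathcal S$. The constants $c,C>0$ there, and those in $O(\cdot)$, depend only on $q$ and $\Lambda$. In particular they are uniform in $d$ and in $\al\in[1,3]$. Since $h''(z)=(1+z)^{\al-2}$, for $z=\la x\cdot x'$ with $x,x'\in\mathcal S$ we have
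\begin{equation}\label{eq:h}
h(z)\geq cz^2,\qquad h(z)=\frac{z^2}2+\frac{\al-2}6z^3+\frac{(\al-2)(\al-3)}{24}z^4+O(|z|^5).
\end{equation}

\section{A priori estimates of the tilted posterior}\label{sec:apriori}

\subsection{Basic identities}
The definition \eqref{eq:channel} makes sense for any random vector $X$ with finitely many values. The next lemma holds in that generality.

\begin{lemma}\label{lem:ito}
For a polynomial $f$ let
\[
\phi(y)=(1+M\cdot y)^\al f\Big(M+\frac{Vy}{1+M\cdot y}\Big),\qquad\omega(y)=\phi(y)-\phi(0)-\nabla\phi(0)\cdot y.
\]
At any channel, the derivative of $\E[Z^\al f(M)]$ in the direction of a channel $(\nu,\Gamma)$ is
\begin{equation}\label{eq:ito}
\E\Big[Z^\al\Big(\int\omega\,d\nu+\tfrac12\tr\big(\Gamma\nabla^2\omega(0)\big)\Big)\Big],
\end{equation}
and
\begin{equation}\label{eq:itog}
\tfrac12\tr\big(\Gamma\nabla^2\omega(0)\big)=\tfrac12\tr(V\Gamma V\nabla^2f)+(\al-1)M^{\mathsf T}\Gamma V\nabla f+\tfrac{c_\al}2(M^{\mathsf T}\Gamma M)f,
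\end{equation}
with $f$ and its derivatives evaluated at $M$. The derivative of $\psi_\al$ in the same direction is
\begin{equation}\label{eq:dpsi}
\tE\Big[\int h(M\cdot y)\,\nu(dy)+\tfrac12M^{\mathsf T}\Gamma M\Big].
\end{equation}
\end{lemma}
\begin{proof}
Adding $(t\nu,t\Gamma)$ to the channel makes the weights evolve by $dW_t(x)=W_{t-}(x)\,x\cdot dY_t$. Here $Y$ is the centered L\'evy process with jump measure $\nu$ and Gaussian covariance $\Gamma$. Multiplying $W(x)$ by $1+y\cdot x$ turns $Z^\al f(M)$ into $Z^\al\phi(y)$. The weights have moments of all real orders, so It\^o's formula gives \eqref{eq:ito}. Expanding $\phi$ to second order gives \eqref{eq:itog}, and $f=1$ gives \eqref{eq:dpsi}.
\end{proof}

Apply this to $f(x)=|x|^2$ and to $f=1$. The derivative of $\tE|M|^2$ in the direction $(0,I)$ is then
\begin{equation}\label{eq:second}
\tE\big[|V|^2+2(\al-1)M^{\mathsf T}VM\big]+\tfrac{c_\al}2\big(\tE|M|^4-(\tE|M|^2)^2\big).
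\end{equation}

We return to a single spin. If $M=x$, the posterior gives mass $(1+x\cdot\chi_i)/q$ to $\chi_i$. Hence
\begin{equation}\label{eq:V}
V=I+T(x)-xx^{\mathsf T},\qquad T(x):=\avg_i(\chi_i\cdot x)\chi_i\chi_i^{\mathsf T},\qquad\tr T(x)=0,\qquad|T(x)|^2=(q-2)|x|^2.
\end{equation}
The last identity uses $(\chi_i\cdot\chi_j)^2=(q-2)\chi_i\cdot\chi_j+q-1$. For $q=3$ we also write
\[
\rho(x)=\tfrac12|x|^2=\tfrac12\avg_i(\chi_i\cdot x)^2,\qquad\tau(x)=\tfrac12x^{\mathsf T}T(x)x=\tfrac12\avg_i(\chi_i\cdot x)^3.
\]
If $\vartheta$ is the angle from $\chi_1$ to $x$, then $\tau=\rho^{3/2}\cos3\vartheta$.

\subsection{Moment estimates}
For a channel $(\nu,\Gamma)$ put $\Sigma=\Gamma+\int yy^{\mathsf T}d\nu$, $\eps=\tr\Sigma$ and $n_k=\int|y|^kd\nu$.

\begin{lemma}\label{lem:moments}
Suppose $\eps\leq2q$. Then $\tE|M|^2\leq C\eps$, and for every $\delta>0$,
\begin{gather}
\tE|M|^4\leq(1+\delta)n_4+C_\delta\eps^2,\qquad\tE|M|^6\leq(1+\delta)n_6+C_\delta\eps(\eps^2+n_4),\label{eq:even}\\
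|\tE M^{\otimes3}|\leq\Big|\int y^{\otimes3}d\nu\Big|+C(\eps^2+n_4).\label{eq:odd}
\end{gather}
If moreover $q=3$, $s\leq1$, $\Sigma=sI+O(s^{3/2})$, $n_4=O(s^2)$ and $n_6=O(s^3)$, then
\begin{equation}\label{eq:fine}
\tE\tau(M)=\int\tau\,d\nu+3s^2+O(s^{5/2}),\qquad\tE\rho(M)^2=\int\rho^2d\nu+2s^2+O(s^{5/2}).
\end{equation}
\end{lemma}
\begin{proof}
Let $[f]_t=\E[Z^\al f(M)]$ in the channel $(t\nu,t\Gamma)$, for $0\leq t\leq1$. By \eqref{eq:dpsi}, $[1]_t$ is nondecreasing and $1\leq[1]_t\leq1+C\eps$.

Let $f$ be homogeneous of degree $k\geq1$, so that $[f]_0=0$. By \eqref{eq:V}, $\phi$ and $\omega$ are smooth functions of $(x,y)$, where $x=M$. The function $\phi$ vanishes to order $k$ at $(0,0)$, and $\phi(0,y)=f(y)$. So $\omega(0,y)$ equals $f(y)$ if $k\geq2$, and $0$ if $k=1$. The formula $\omega(x,y)=\int_0^1(1-u)\nabla_y^2\phi(x,uy)[y,y]\,du$ gives
\begin{equation}\label{eq:omega}
|\omega(x,y)-\omega(0,y)|\leq C|x||y|^2(|x|+|y|)^{\max(k-3,0)}.
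\end{equation}
It also shows that $\omega$ differs from its Taylor polynomial of degree $j\geq2$ by $O(|y|^2(|x|+|y|)^{j-1})$. The Gaussian term in \eqref{eq:ito} is the part of $\omega$ quadratic in $y$, with $yy^{\mathsf T}$ replaced by $\Gamma$, so it obeys the corresponding bounds. We now integrate \eqref{eq:ito} over $t$.

For $k=2$ we have $|\omega|\leq C|y|^2$, so $[|x|^2]_t\leq C\eps$. Then \eqref{eq:omega} with $k=1,2$ gives
\begin{equation}\label{eq:low}
[x]_t=O(\eps^{3/2}),\qquad[xx^{\mathsf T}]_t=t\Sigma+O(\eps^{3/2}).
\end{equation}
For $f=|x|^k$ with $k=4,6$, Young's inequality and \eqref{eq:omega} give $\omega\leq(1+\delta)|y|^k+C_\delta|x|^{k-2}|y|^2$. Therefore
\[
[|x|^k]_t\leq(1+\delta)n_k[1]_1+C_\delta\,\eps\sup_{u\leq1}[|x|^{k-2}]_u,
\]
and dividing by $[1]_1$ proves \eqref{eq:even}. For $k=3$ we have
\[
\omega=f(y)+\tfrac12\nabla^2f(x)[y,y]+O(|x|^2|y|^2+|y|^4).
\]
The middle term is linear in $x$, so it contributes $O(\eps^{5/2})$ by \eqref{eq:low}. This proves \eqref{eq:odd}.

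For \eqref{eq:fine}, expand $\omega$ to degree four. The argument of $f$ in $\phi$ is $x+y+T(x)y$ up to terms of degree three. The remainder contributes $O(\eps\sup_t[|x|^3]_t+n_5)=O(s^{5/2})$ by Cauchy--Schwarz. The terms linear in $x$ contribute $O(s^{5/2})$ by \eqref{eq:low}. What is left is $f(y)$ and the term of bidegree $(2,2)$, which is
\[
3|T(x)y|^2\quad\text{for }f=\tau,\qquad\tfrac12|x|^2|y|^2+(x\cdot y)^2\quad\text{for }f=\rho^2.
\]
By \eqref{eq:V} and \eqref{eq:low}, these contribute $6ts^2$ and $4ts^2$ to the derivative at time $t$, up to $O(s^{5/2})$. Integrating, and using $[1]_t=1+O(s)$ and $n_3=O(s^{3/2})$, gives \eqref{eq:fine}.
\end{proof}

\begin{cor}\label{cor:fix}
Let $\theta\leq1$, $s\leq1$, $\pi\in\Fix(d,s)$ and $\eps=(q-1)s+\theta\tr R_2$. For $m\sim\pi$,
\[
\E|m|^4\leq C\eps^2,\qquad\E|m|^6\leq C\eps^3,\qquad|R_3|\leq C\eps^2.
\]
\end{cor}
\begin{proof}
Here $n_k=\theta|\la|^{k-2}\E|m|^k$ and $\int y^{\otimes3}d\nu=\theta\la R_3$. Choose $\delta$ with $(1+\delta)\max_{\la\in\Lambda}\la^2<1$. In each of the three inequalities in \eqref{eq:even} and \eqref{eq:odd}, the first term on the right can then be absorbed into the left side.
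\end{proof}

\section{Expansion at the Kesten--Stigum bound}\label{sec:lower}
We first prove \eqref{eq:cubic}. Let $a(s)=\tE|M|^2$ in the channel $(0,sI)$. Insert \eqref{eq:V} into \eqref{eq:second}. By Lemma \ref{lem:moments} with $\nu=0$, the terms of degree three and four in $M$ contribute $O(s^2)$. Hence
\[
a'(s)=q-1+(q+2\al-6)\,a(s)+O(s^2).
\]
So $a(s)=(q-1)(s+(\al-\al_q)s^2)+O(s^3)$. Since $\frac d{ds}\psi_\al(sI)=a(s)/2$, we obtain \eqref{eq:cubic}.

\begin{lemma}\label{lem:J}
Let $\frac12\leq\theta\leq1$, $0<s\leq1$, $t\in[0,1]$ and $\pi\in\Fix(td,(1-t)s)$. Then either $J(\pi)\geq0$, or $\E|m|^4+|R_3|=O(s^2)$, $\E|m|^6=O(s^3)$ and
\begin{equation}\label{eq:J}
J(\pi)=-\frac{(q-1)s^2}{4\theta}+\frac\theta4\Big|R_2-\frac s\theta I\Big|^2+\frac{\theta\la(\al-2)}{12}|R_3|^2+\frac{\theta\la^2(\al-2)(\al-3)}{48}|R_4|^2+O(s^5).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:h}, $J(\pi)\geq c(\tr R_2)^2-\frac s2\tr R_2$. If $J(\pi)<0$ it follows that $\tr R_2\leq Cs$, and Corollary \ref{cor:fix} gives the moment bounds. Now expand $H(\pi)$ by \eqref{eq:h} and complete the square. The error is at most $C(\E|m|^5)^2=O(s^5)$.
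\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
For $\frac12\leq\theta\leq1$, Lemma \ref{lem:J} allows us to take $\ell(t)=-(q-1)s^2/(4\theta)-Cs^4$ in Theorem \ref{thm:reduction}(a). With \eqref{eq:cubic} this gives, for every $s\in(0,1]$,
\[
\liminf_n\frac{D_n}n\geq(q-1)s^2\Big(-\frac{1-\theta}2+\frac{\al-\al_q}6s-Cs^2\Big).
\]
We may assume $C\geq1$. Take $s=(\al-\al_q)/(12C)$. The bracket becomes $(\al-\al_q)^2/(144C)-(1-\theta)/2$, which is positive when $1-\theta\leq(\al-\al_q)^2/(144C)$. \qed

\subsection{Proof of Theorem \ref{thm:small}}
Let $q=3$ and $\al=3/2$. For $f=\rho$ and $\Gamma=I$, the right side of \eqref{eq:itog} is, by \eqref{eq:V},
\begin{equation}\label{eq:Lrho}
\tfrac12\big(|V|^2+x^{\mathsf T}Vx\big)+\tfrac34\rho^2=1-\tau+\tfrac34\rho^2.
\end{equation}
In the channel $(0,sI)$, it follows from \eqref{eq:fine} that
\[
\frac d{ds}\tE\rho=1-\tE\tau+\tfrac34\big(\tE\rho^2-(\tE\rho)^2\big)=1-\tfrac94s^2+O(s^{5/2}).
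\]
Integrating twice gives
\begin{equation}\label{eq:quartic}
\psi_{3/2}(sI)=\tfrac12s^2-\tfrac3{16}s^4+O(s^{9/2}).
\end{equation}

Take $\theta=1$ and $\la<0$. We claim that for small $s$, Theorem \ref{thm:reduction}(a) applies with
\[
\ell(t)=-\frac{s^2}2+s^4\Big(-\frac{3\la}{4(1-t\la)^2}+\frac{3\la^2}{8(1-t\la^2)^2}\Big)-Cs^{9/2}.
\]
Let $\pi\in\Fix(td,(1-t)s)$. As $\ell<0$, we may assume that \eqref{eq:J} holds. It reads
\[
J(\pi)=-\frac{s^2}2+\frac14|R_2-sI|^2-\frac\la{24}|R_3|^2+\frac{\la^2}{64}|R_4|^2+O(s^5).
\]
If $|R_2-sI|\geq s^{3/2}$, the second term is at least $s^3/4$ and the claim holds. Otherwise the channel defining $\pi$ has $\Sigma=(1-t)sI+tR_2=sI+O(s^{3/2})$. Then \eqref{eq:fine} gives
\[
(1-t\la)\,\E\tau(m)=3s^2+O(s^{5/2}),\qquad(1-t\la^2)\,\E\rho(m)^2=2s^2+O(s^{5/2}).
\]
Write $m\cdot m'=2\sqrt{\rho\rho'}\cos(\vartheta-\vartheta')$. We have $8\cos^3u=2\cos3u+6\cos u$ and $16\cos^4u=6+8\cos2u+2\cos4u$, and each kernel $\cos k(\vartheta-\vartheta')$ is positive semidefinite. Hence $|R_3|^2\geq2(\E\tau)^2$ and $|R_4|^2\geq6(\E\rho^2)^2$. Since $\la<0$, this proves the claim.

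Integrating $\ell$ and adding \eqref{eq:quartic}, we get
\[
\liminf_n\frac{D_n}n\geq\frac{3s^4}{16}\Big(-1-\frac{4\la}{1-\la}+\frac{2\la^2}{1-\la^2}\Big)-Cs^{9/2}=-\frac{3s^4}{16}\cdot\frac{1+4\la+\la^2}{1-\la^2}-Cs^{9/2}.
\]
For $-\frac12<\la<\sqrt3-2$ and small $s$ this is positive. By Theorem \ref{thm:reduction}(c), positivity persists in a neighborhood of $(\al,d)=(\frac32,\la^{-2})$. \qed

\section{Gaussian comparison for large degrees}\label{sec:upper}

\subsection{Proposition \ref{prop:gauss} for three states}
In a Gaussian channel, every monomial in the weights $w_i=W(\chi_i)$ has an explicit expectation. We use this to close a pair of differential inequalities for $\E Z^{3/2}$. Two pointwise bounds are needed; they are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:point}
Let $w_1,w_2,w_3>0$, $Z=\avg w_i$, $z_i=w_i/Z-1$, $\rho=\frac12\avg z_i^2$, $\tau=\frac12\avg z_i^3$ and $P=(w_1w_2w_3/Z^3)^{1/6}$. Then
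\begin{gather}
1-\tau+\tfrac34\rho^2\leq3-\tfrac32\rho-\tfrac32P-\tfrac12P^3,\label{eq:I}\\
27Z^{3/2}(1+3\rho)\leq28\sum_iw_i^{3/2}-15\sum_{i\neq j}w_iw_j^{1/2}+33(w_1w_2w_3)^{1/2}.\label{eq:II}
\end{gather}
\end{lemma}

For the weights of a channel we have $z_i=M\cdot\chi_i$, so $\rho$ and $\tau$ are $\rho(M)$ and $\tau(M)$. Every $\Gamma$ in Proposition \ref{prop:gauss} has the form $(s-r)I+2r\,\mathbf e\mathbf e^{\mathsf T}$, with $\mathbf e$ a unit vector and $0\leq r\leq s\leq1$. Then $\tr\Gamma=2s$ and $|\Gamma|^2=2(s^2+r^2)$. Fix $\mathbf e$ and define the following functions of $(s,r)$:
\[
U=\E Z^{3/2},\quad B=\E Z^{3/2}(1+3\rho),\quad\bar U=e^{3(s^2+r^2)/8},\quad\delta_1=\bar U-U,\quad\delta_2=(1+3s)\bar U-B.
\]
Since $\psi_{3/2}(\Gamma)=\frac43\log U\leq\frac14|\Gamma|^2-\frac43\delta_1/\bar U$, it suffices to prove $\delta_1\geq cs^4$. We first treat rank one matrices, and then add multiples of $I$.

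\begin{lemma}\label{lem:rankone}
For $0\leq r\leq1$ we have $\delta_2(r,r)\geq\frac3{32}r^2$ and $\delta_1(r,r)\geq cr^3$.
\end{lemma}
\begin{proof}
Here $w_i=\exp(Gv_i-v_i^2/2)$, with $G$ standard normal and $v_i=\sqrt{2r}\,\mathbf e\cdot\chi_i$. We have
\[
\sum v_i=0,\qquad\sum v_i^2=6r,\qquad\sum v_i^4=18r^2,\qquad v_i^2\leq4r,
\]
and $v_iv_j=v_k^2-3r\geq-3r$ for distinct $i,j,k$. Put $\xi=3r/4\leq3/4$. Then $(w_1w_2w_3)^{1/2}=e^{-2\xi}$, and for $i\neq j$,
\[
\E w_i^{3/2}=e^{\beta_i},\quad\beta_i=\tfrac38v_i^2,\qquad\E w_iw_j^{1/2}=e^{\beta_{ij}},\quad\beta_{ij}=\tfrac12v_iv_j-\tfrac18v_j^2.
\]
The relations for the $v_i$ give
\[
\avg\beta_i=\xi,\quad\avg\beta_i^2=\tfrac32\xi^2,\quad0\leq\beta_i\leq2\xi,\qquad\avg\beta_{ij}=-\xi,\quad\avg\beta_{ij}^2=\tfrac{13}6\xi^2,\quad\beta_{ij}\geq-\tfrac83\xi.
\]
The remainder $e^\beta-1-\beta-\beta^2/2$ is at least $\beta^3/6$ on $\R$, and at most $\beta^3/3$ on $[0,\frac32]$. Hence
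\[
\avg e^{\beta_i}\leq1+\xi+\tfrac34\xi^2+\xi^3,\qquad\avg e^{\beta_{ij}}\geq1-\xi+\tfrac{13}{12}\xi^2-\tfrac{26}{27}\xi^3.
\]
Also $e^{-2\xi}\leq1-2\xi+2\xi^2-\frac43\xi^3+\frac23\xi^4\leq1-2\xi+2\xi^2-\frac56\xi^3$. Take expectations in \eqref{eq:II}. As $28+\frac{260}9-\frac{55}6<48$, we get
\[
9B\leq28\avg e^{\beta_i}-30\avg e^{\beta_{ij}}+11e^{-2\xi}\leq9+36\xi+\tfrac{21}2\xi^2+48\xi^3.
\]
In terms of $r$ this says $B\leq(1+3r)(1+\frac34r^2)-\frac3{32}r^2$, which gives the bound on $\delta_2$.

Along the line $s=r$, Lemma \ref{lem:ito} gives $U'=\frac34\E Z^{3/2}(\mathbf e\cdot M)^2\leq\frac12(B-U)$, while $\bar U'=\frac32r\bar U$. So $\delta_1'\geq\frac12(\delta_2-\delta_1)$. Since $\delta_1(0,0)=0$, the bound on $\delta_1$ follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss} for $q=3$]
Fix $r$ and differentiate in $s$. By Lemma \ref{lem:ito}, $\partial_sU=\frac34\E Z^{3/2}\rho=\frac14(B-U)$. The product $w_1w_2w_3=e^{-3s}$ is deterministic and $\E Z=1$, so
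\[
\E Z^{3/2}P=e^{-s/2},\qquad\E Z^{3/2}P^3=e^{-3s/2}.
\]
Put $b(s)=\frac32e^{-s/2}+\frac12e^{-3s/2}$. By \eqref{eq:Lrho} and \eqref{eq:I}, $\partial_s\E Z^{3/2}\rho\leq3U-\frac12(B-U)-b(s)$. Hence $\partial_sB\leq\frac{41}4U-\frac54B-3b(s)$. Subtracting from the derivatives of $\bar U$ and $(1+3s)\bar U$, we obtain
\begin{equation}\label{eq:system}
\partial_s\delta_1=-\tfrac14\delta_1+\tfrac14\delta_2,\qquad\partial_s\delta_2\geq\tfrac{41}4\delta_1-\tfrac54\delta_2+3S,\qquad S:=b(s)-\big(2-\tfrac32s-\tfrac34s^2\big)\bar U.
\end{equation}

We claim that $S\geq\frac3{16}(s^2-r^2)$. Taylor's theorem gives $b(s)\geq2-\frac32s+\frac34s^2-\frac5{16}s^3$. Since $e^z\leq1+z+z^2$ on $[0,1]$, we have $\bar U-1\leq\frac34s^2-\frac38(s^2-r^2)+\frac9{16}s^4$. Using $2-\frac32s\geq\frac12$ and $s(2-\frac32s)\leq\frac23$,
\begin{align*}
\big(2-\tfrac32s-\tfrac34s^2\big)\bar U&\leq2-\tfrac32s-\tfrac34s^2+\big(2-\tfrac32s\big)(\bar U-1)\\
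&\leq2-\tfrac32s+\tfrac34s^2-\tfrac34s^3-\tfrac3{16}(s^2-r^2).
\end{align*}
This proves the claim.

Let $\mathsf A$ be the coefficient matrix in \eqref{eq:system}. Its off-diagonal entries are positive. So for $0\leq t\leq1$ the matrix $e^{t\mathsf A}$ has nonnegative entries, with $(e^{t\mathsf A})_{11}\geq c$ and $(e^{t\mathsf A})_{12}\geq ct$. By variation of constants and Lemma \ref{lem:rankone},
\[
\delta_1(s,r)\geq cr^3+c\int_r^s(s-u)(u^2-r^2)\,du\geq c'\big(r^3+(s-r)^4\big)\geq c''s^4.\qedhere
\]
\end{proof}

\subsection{Proposition \ref{prop:gauss} for four states}
Now $\al=1$, and $\tE$ is the expectation in the Bayesian model where one observes $g\sim\mathsf N(\Gamma X,\Gamma)$. By conditional Jensen, $\tE MM^{\mathsf T}$ is increasing in $\Gamma$ for the semidefinite order. By symmetry it equals $\gamma(t)I$ at $\Gamma=tI$, with $\gamma$ continuous and $\gamma\leq1$.

The function $g_4(s)$ of \cite{Sly,MSS} is the expected posterior mass of the true state, minus $\frac14$, at $\Gamma=\frac43sI$. Thus $\gamma(t)=\frac43g_4(\frac34t)$. We use two facts about it:
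\begin{itemize}
\item $g_4(s)<s$ for $0<s\leq\frac34$ \cite[Lemma 5.6]{MSS};
\item $g_4(s)=s-\frac{112}{27}s^3+O(s^4)$ as $s\to0$ \cite[Lemma 4.5]{Sly}, see also \cite[Appendix B]{MSS}.
\end{itemize}
Together they give $\gamma(t)\leq t-ct^3$ on $[0,3]$.

Let $\Gamma$ have eigenvalues $t_1,t_2,t_3$. Let $\Gamma_t$ have the same eigenvectors and eigenvalues $\min(t_i,t)$. Then $\Gamma_t\preceq tI$, and for $t\notin\{t_1,t_2,t_3\}$ the derivative of $\Gamma_t$ is an orthogonal projection of rank $\#\{i:t_i>t\}$. By \eqref{eq:dpsi},
\[
\psi_1(\Gamma)\leq\frac12\sum_i\int_0^{t_i}\gamma(t)\,dt\leq\frac14|\Gamma|^2-\frac c8\sum_it_i^4,
\]
which completes the proof of Proposition \ref{prop:gauss}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Take $\Lambda=[-\frac14,\frac14]$. We first move $\al$ away from $\al_q$. Let $\Sigma\succeq0$ and $\eps=\tr\Sigma\leq q-1$. By \eqref{eq:dpsi}, $\psi_\al(\Sigma)$ is the integral over $t\in[0,1]$ of $\frac12\tE M^{\mathsf T}\Sigma M$ in the channel $(0,t\Sigma)$. The derivative of $\tE M^{\mathsf T}\Sigma M$ in $\al$ is the tilted covariance of $M^{\mathsf T}\Sigma M$ and $\log Z$.

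Jensen's inequality and Hoeffding's lemma give $-\eps/2\leq\log Z\leq C|g|^2$, and also $Z^\al\leq e^{C|g|}$. So $\tE(\log Z)^2\leq C\eps^2$. By \eqref{eq:even}, $\tE(M^{\mathsf T}\Sigma M)^2\leq C\eps^4$. The covariance is therefore $O(\eps^3)$, and Proposition \ref{prop:gauss} gives
\begin{equation}\label{eq:alpha}
\psi_\al(\Sigma)\leq\tfrac14|\Sigma|^2+C(\al-\al_q)\eps^3-c_0\eps^4,\qquad\al_q\leq\al\leq2.
\end{equation}

Define $d'$ by $d'\la^2=\theta':=(1+\theta)/2$. Let $\pi\in\Fix(d',0)$, $\nu=\nu_{d',\pi}$, $\Sigma=\theta'R_2$ and $\eps=\tr\Sigma\leq q-1$. Corollary \ref{cor:fix} gives $|\int y^{\otimes3}d\nu|+n_4\leq C|\la|\eps^2$. By Lemma \ref{lem:moments}, in each of the channels $(t\nu,(1-t)\Sigma)$ we have $|\tE M^{\otimes3}|+\tE|M|^4\leq C\eps^2$. So \eqref{eq:dpsi} and \eqref{eq:h} give
\[
\frac d{dt}\psi_\al\big(t\nu,(1-t)\Sigma\big)=\tE\int\Big(h(M\cdot y)-\tfrac12(M\cdot y)^2\Big)\nu(dy)=O(|\la|\eps^4).
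\]
In the same way, $\frac{d'}2H(\pi)=|\Sigma|^2/(4\theta')+O(|\la|\eps^4)$. Combining these with \eqref{eq:alpha} and $|\Sigma|^2\geq\eps^2/3$,
\[
\psi_\al(\nu,0)-\frac{d'}2H(\pi)\leq-\frac{1-\theta}{24}\eps^2+C(\al-\al_q)\eps^3-(c_0-C|\la|)\eps^4.
\]
Choose $\la_0\leq\frac14$ with $C\la_0\leq c_0/2$. Let $\al=\al_q+c\sqrt{1-\theta}$ with $c\leq\frac12$ small. Then the right side is nonpositive by the AM--GM inequality. Theorem \ref{thm:reduction}(b) bounds the moment of order $\al$, and hence all moments of order between $1$ and $\al$. \qed

\section{Reducing the block model to a single spin}\label{sec:reduction}
In this section we prove Theorem \ref{thm:reduction}. Constants may now depend on $q,d,\la$ and $\al$.

Let $X_v=\chi_{\sig_v}$ and $K_{uv}=X_u\cdot X_v$. Let $(A_{uv})_{u<v}$ be independent $\textsf{Poi}(p)$ variables, and let $(g_v)$ be independent standard Gaussian vectors. Define
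\[
Z_n(p,s)=\E_\sig\prod_{u<v}(1+\la K_{uv})^{A_{uv}}e^{-p\la K_{uv}}\prod_ve^{\sqrt s\,g_v\cdot X_v-s(q-1)/2},\qquad F_n(p,s)=\frac{\log\E Z_n(p,s)^\al}{c_\al}.
\]
Let $\langle\cdot\rangle$ be the associated posterior average over $\sig$, and let $\tE_n$ be the expectation tilted by $Z_n^\al$. Put $m_v=\langle X_v\rangle$, let $\pi_n$ be the empirical law of the $m_v$, and let $\mathcal V$ be the posterior covariance matrix of $(X_v)_{v\leq n}$.

This system is a channel for the vector of all the $X_v$ and $K_{uv}$. So \eqref{eq:dpsi} gives
\begin{equation}\label{eq:dF}
\partial_pF_n=\sum_{u<v}\tE_nh(\la\langle K_{uv}\rangle)\geq0,\qquad\partial_sF_n=\frac12\sum_v\tE_n|m_v|^2\geq0.
\end{equation}

\begin{lemma}\label{lem:poisson}
$D_n=F_n(d/n,0)+O(1)$.
\end{lemma}
\begin{proof}
Let $p=d/n$, $E=\{uv:A_{uv}\geq1\}$ and $Y=\sum A_{uv}-|E|$. The law of $E$ has density $e^{O(1+|E|/n)}$ with respect to $\Q_n$. Given $\sig$, an edge contributes the factor $1+\la K_{uv}$ to $L_n$, and a non-edge contributes $e^{-p\la K_{uv}+O(p^2)}$. Hence $Z_n=L_n(E)\,e^{O(1+|E|/n+Y)}$. Also $\E[e^{\pm CY}\mid E]=e^{O(|E|/n)}$.

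For each fixed $C_1$, the moments of $Z_n$ and $L_n$ restricted to $|E|\leq C_1n$ are therefore within a constant factor of each other. Both $Z_n$ and $L_n$ are at most $e^{C(n+N)}$, where $N$ is the Poisson or binomial total number of edges. So for large $C_1$ the event $|E|>C_1n$ contributes at most $1/2$ to each moment. Each moment is at least $1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pin}
Let $\eta_n(p,s)=n^{-2}\tE_n|\mathcal V|^2$. Then $\int_0^\infty\eta_n(p,s)\,ds\leq(q-1)/n$.
\end{lemma}
\begin{proof}
Since $\al\geq1$, every term in \eqref{eq:second} is nonnegative. Thus $\tE_n|\mathcal V|^2\leq\partial_s\sum_v\tE_n|m_v|^2$, and the sum lies in $[0,(q-1)n]$.
\end{proof}

\begin{prop}\label{prop:cavity}
Consider a sequence of triples $(n,p,s')$ with $n\to\infty$, $np\to d\geq0$, $s'\to s$ and $\eta_n(p,s')\to0$. Then every limit of the law of $\pi_n$ under $\tE_n$ is supported on $\Fix(d,s)$. Moreover,
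\begin{equation}\label{eq:increment}
\limsup\Big(F_{n+1}(p,s')-F_n\big(\tfrac{n+1}np,s'\big)\Big)\leq\sup_{\pi\in\Fix(d,s)}\Big(\psi_\al(\nu_{d,\pi},sI)-\tfrac d2H(\pi)\Big).
\end{equation}
\end{prop}
\begin{proof}
For a bounded function $f(\sig)$, let $\mathbf c=(\Cov(f,X_v))_v$, with covariances taken under the posterior. Cauchy--Schwarz gives $|\mathbf c|^4\leq\Var(f)\,\mathbf c^{\mathsf T}\mathcal V\mathbf c$, so
\begin{equation}\label{eq:peel}
\frac1n\sum_v|\Cov(f,X_v)|^2\leq\|f\|_\infty^2\frac{|\mathcal V|}n.
\end{equation}
The posterior variance of $\bar X=\frac1n\sum_vX_v$ is also at most $C|\mathcal V|/n$. By assumption, $|\mathcal V|/n\to0$ in tilted probability.

Adding a vertex multiplies $Z_n$ by $\langle\Xi\rangle$, where $\Xi=\avg_i\Xi_i$ and
\[
\Xi_i=e^{\sqrt{s'}g\cdot\chi_i-s'(q-1)/2-np\la\chi_i\cdot\bar X}\prod_{j\leq N}(1+\la\chi_i\cdot X_{v_j}).
\]
Here $g$ is standard Gaussian, $N\sim\textsf{Poi}(np)$, and the $v_j$ are independent uniform vertices. Raising $p$ to $\frac{n+1}np$ multiplies $Z_n$ by $\langle\Xi'\rangle$, where
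\[
\Xi'=e^{-np\la|\bar X|^2/2+O(1/n)}\prod_{j\leq N'}(1+\la X_{u_j}\cdot X_{u_j'}).
\]
Here $N'\sim\textsf{Poi}((n-1)p/2)$. Up to an event of probability $O(1/n)$, all the $u_j,u_j'$ can be taken independent and uniform.

The new variables are independent of the $n$-vertex system. All these factors lie between $e^{-C(1+N+N'+|g|)}$ and $e^{C(1+N+N'+|g|)}$, which gives uniform integrability below. In $\langle\Xi_i\rangle$ and $\langle\Xi'\rangle$, first replace $\bar X$ by $\langle\bar X\rangle$. Then replace the sampled spins by their means one at a time, using \eqref{eq:peel}. The total error tends to zero in probability. After these replacements the $\Xi_i$ are the weights of the channel $(\nu_{np,\pi_n},s'I)$. Hence
\begin{equation}\label{eq:two}
\tE_n\langle\Xi\rangle^\al=\tE_ne^{c_\al\psi_\al(\nu_{d,\pi_n},sI)}+o(1),\qquad\tE_n\langle\Xi'\rangle^\al=\tE_ne^{c_\al dH(\pi_n)/2}+o(1),
\end{equation}
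where the left sides also average over the new variables. We used that single spin expectations are continuous in $(d,s,\pi)$, for the weak topology on $\pi$.

Let $f$ be continuous on $\mathcal S$. Put $\Delta(\pi)=\tE f(M)-\int f\,d\pi$, where $\tE$ refers to the channel $(\nu_{d,\pi},sI)$. The vertices are exchangeable under $\tE_{n+1}$, so
\[
\tE_{n+1}\Big[\Delta(\pi_{n+1})\Big(f(m_{n+1})-\int f\,d\pi_{n+1}\Big)\Big]=0.
\]
The expectation $\tE_{n+1}$ is $\tE_n$ reweighted by $\langle\Xi\rangle^\al$. The new vertex has mean $m_{n+1}=\avg_i\langle\Xi_i\rangle\chi_i/\langle\Xi\rangle$. Each old mean moves by $\Cov(\Xi,X_v)/\langle\Xi\rangle$, so by \eqref{eq:peel} we may replace $\pi_{n+1}$ by $\pi_n$. The replacements made above now give
\[
\tE_n\big[e^{c_\al\psi_\al(\nu_{d,\pi_n},sI)}\Delta(\pi_n)^2\big]\to0.
\]
As $\psi_\al\geq0$, letting $f$ run over a countable dense set proves the first assertion.

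The difference in \eqref{eq:increment} is $c_\al^{-1}$ times the logarithm of the ratio of the two quantities in \eqref{eq:two}. Along a subsequence, this ratio converges to a ratio of two integrals against one probability measure on $\Fix(d,s)$. That is at most the supremum of the ratio of the integrands.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
By Lemma \ref{lem:poisson} we may work with $F_n$.

(a) Let $\zeta$ be uniform on $[0,n^{-1/2}]$, and let $\Phi(t)=\frac1n\E_\zeta F_n(td/n,(1-t)s+\zeta)$. By \eqref{eq:dF}, $\Phi(0)\geq\psi_\al(sI)$ and $\Phi(1)=\frac1nF_n(d/n,0)+o(1)$. Since $\langle K_{uv}\rangle=m_u\cdot m_v+\tr\Cov(X_u,X_v)$, we also get
\[
\Phi'(t)=\E_\zeta\big[\tE_nJ(\pi_n)+O(\eta_n^{1/2}+1/n)\big].
\]
Lemma \ref{lem:pin} gives $\E_\zeta\eta_n\leq(q-1)n^{-1/2}$. By Proposition \ref{prop:cavity}, $\liminf_n\Phi'(t)\geq\ell(t)$ for each $t$. The derivative $\Phi'$ is uniformly bounded, so Fatou's lemma proves (a).

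(b) We first show that $F_k(d'/k,0)=o(k)$. Let $\zeta$ be uniform on $[0,k^{-1/2}]$. Then
\[
0\leq F_k\big(\tfrac{d'}k,0\big)\leq O(1)+\E_\zeta\sum_{n=1}^{k-1}\Big(F_{n+1}\big(\tfrac{d'}{n+1},\zeta\big)-F_n\big(\tfrac{d'}n,\zeta\big)\Big).
\]
The summands are uniformly bounded, by the bounds on $\Xi$ and $\Xi'$. For $n\geq k^{3/4}$, Lemma \ref{lem:pin} gives $\E_\zeta\eta_n\leq(q-1)k^{-1/4}$. By \eqref{eq:increment} and the hypothesis, the averages over $\zeta$ of these summands are at most $o(1)$, uniformly in such $n$. So $F_k(d'/k,0)=o(k)$.

By \eqref{eq:dF} and $h(z)\geq cz^2$, there are then $d_n\in[d,d']$ such that $n^{-2}\sum_{u,v}\tE_n\langle K_{uv}\rangle^2\to0$ at $(p,s)=(d_n/n,0)$. For two configurations $X,X'$ put $\mathsf R=\frac1n\sum_vX_v\otimes X_v'$, so that $|\mathsf R|^2=n^{-2}\sum_{u,v}K_{uv}K_{uv}'$. For two independent posterior samples we thus have $\tE_n\langle|\mathsf R|^2\rangle\to0$.

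Fix a small $\delta>0$. Let $\mathcal A$ be the event that $|\mathsf R|\leq\delta$ has posterior probability at least $\frac12$. For large $n$, the event $\mathcal A$ has tilted probability at least $\frac12$. As $\al\leq2$,
\[
\E Z_n^\al\leq2\,\E[Z_n^\al;\mathcal A]\leq2\big(\E[Z_n^2;\mathcal A]\big)^{\al/2}.
\]
On $\mathcal A$ we have $Z_n^2\leq2Z_n^2\langle\mathbf 1\{|\mathsf R|\leq\delta\}\rangle$. For fixed $\sig,\sig'$, the product of the two factors of a pair $uv$ has expectation $\exp(p\la^2K_{uv}K_{uv}')$. With $\theta'=d'\la^2<1$, this gives
\begin{equation}\label{eq:trunc}
\E[Z_n^2;\mathcal A]\leq2\,\E_{\sig,\sig'}\big[e^{\theta'n|\mathsf R|^2/2};|\mathsf R|\leq\delta\big],
\end{equation}
where $\sig,\sig'$ are now independent and uniform.

Here $\mathsf R$ is an average of $n$ i.i.d.\ bounded vectors with mean zero and identity covariance. For a unit vector $\mathbf e$ and $0\leq x\leq\delta$, Chernoff's bound gives $\P(\mathsf R\cdot\mathbf e\geq x)\leq e^{-(1-C\delta)nx^2/2}$. Fix $\theta''\in(\theta',1)$. Taking $\delta$ small and a union bound over a fine finite net of the sphere, we get $\P(|\mathsf R|\geq x)\leq Ce^{-\theta''nx^2/2}$ for $0\leq x\leq\delta$. So \eqref{eq:trunc} is bounded in $n$. By \eqref{eq:dF}, $0\leq F_n(d/n,0)\leq F_n(d_n/n,0)=O(1)$.

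(c) By \eqref{eq:dF}, the function $\frac1n\log\E Z_n(d/n,0)^\al$ is Lipschitz in $d$ and lies in $[0,Cd]$, uniformly in $n$ and $\al\in[1,3]$. It is convex in $\al$. It is therefore locally Lipschitz on $(1,3)\times(0,\infty)$, uniformly in $n$, and (c) follows.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:point}}\label{sec:app}
Let $x_1,x_2,x_3\geq-1$ have sum zero, and put $u=\avg x_i^2$ and $v=\avg x_i^3$. Writing $x_i=\sqrt{2u}\cos(\vartheta+2\pi i/3)$, one checks that
\begin{equation}\label{eq:sym}
u\leq2,\qquad|v|\leq\frac{u^{3/2}}{\sqrt2},\qquad\avg x_i^4=\tfrac32u^2,\qquad\prod_i(1+x_i)=1-\tfrac32u+v\geq0.
\end{equation}

\begin{proof}[Proof of \eqref{eq:I}]
Apply \eqref{eq:sym} to the $z_i$, and let $t=\sqrt\rho\in[0,1]$. Then $P^6=1-3\rho+2\tau\leq1-3t^2+2t^3$. With $k=4t-3\in[-3,1]$,
\[
\big(1-\tfrac45t^2\big)^3-(1-3t^2+2t^3)=\frac{t^2}{500}\big(9+2k+6k^2-12k^3-k^4\big).
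\]
The last factor is nonnegative. For $k\leq0$ we have $9+2k>0$ and $-k^3(12+k)\geq0$. For $k\geq0$ we have $9+2k+6k^2\geq17k^3\geq12k^3+k^4$. Hence $\rho\leq\frac54(1-P^2)$.

Next, $64P^3\geq48P-16$ for $P\geq0$, so
\[
32(3+3P+3P^2+2P^3)-75(1+P)^2=21-54P+21P^2+64P^3\geq5-6P+21P^2>0.
\]
Therefore
\[
\tfrac32\rho^2\leq\tfrac{75}{32}(1-P)^2(1+P)^2\leq(1-P)^2(3+3P+3P^2+2P^3+P^4)=3-3P-P^3+P^6.
\]
Substituting $P^6=1-3\rho+2\tau$ gives \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:II}]
By homogeneity we may assume $\sqrt{w_i}=1+x_i$ with $\sum x_i=0$. Then $\sum w_i^{3/2}=3(1+3u+v)$ and $\sum_{i\neq j}w_iw_j^{1/2}=6-3v$. By \eqref{eq:sym}, the right side of \eqref{eq:II} is $27(1+\frac{15}2u+6v)$. Also $Z=1+u$ and
\[
2Z^2\rho=\avg w_i^2-Z^2=4u+4v+\tfrac12u^2.
\]
There is equality if $u=0$, so let $u>0$ and $k=\sqrt{1+u}\in(1,\sqrt3]$. The right side of \eqref{eq:II} minus the left side equals
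\[
\frac{27(k-1)^2}k\Big(6\,\frac{u+v}u\,(k+1)-\frac34(k+1)^2-k\Big(k+\frac12\Big)\Big).
\]
We always have $v\geq-u/2$: use the second relation in \eqref{eq:sym} if $u\leq\frac12$, and the last if $u\geq\frac12$. So the bracket is at least $(9+4k-7k^2)/4$, which is positive for $1\leq k\leq\sqrt2$. If $k\geq\sqrt2$, then $u\geq1$ and $v\geq\frac32u-1\geq\frac12u$. The first term of the bracket is then at least $18$, while the two subtracted terms add up to less than $10$.
\end{proof}

\end{document}
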